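\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of Fast Decoding for Bitmasked Expander Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cheraghchi and Ribeiro gave linear codes of length $N$ with $O(K\log^2 N)$ parity checks in which any $K$ errors can be found from the syndrome in deterministic time $O(K\log K\cdot\log N)$. We give a short, self-contained proof of their theorem. Correctness of the decoder follows from one inequality about the errors in a single bucket of the underlying expander. The proof treats all fields at once, and it relaxes the condition on the expander error from $\eps<1/10$ to $\eps<1/4$. We also show that, for binary codes, the decoder can be implemented in time $O(K\log N)$.
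\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a codeword $c$ of a linear code with parity-check matrix $H$ is received as $x=c+e$, where $e$ has at most $K$ nonzero entries. \emph{Syndrome decoding} is the task of finding $e$ from $Hx=He$, and \emph{full decoding} is the task of finding it from $x$. The first task is also known as exact for-all sparse recovery. Both its input and its output can be much shorter than the block length $N$, so one may ask for a running time that is nearly linear in $K$ and logarithmic in $N$.

Cheraghchi and Ribeiro~\cite{CR23} achieved this with a $0$-$1$ matrix that has $O(K\log^2N)$ rows. The matrix partitions the coordinates into $M=O(K)$ buckets in $D=O(\log N)$ different ways, called layers. For each bucket, it records the sum of the entries and enough further sums to locate a lone error. The decoder picks the layer with the most nonzero bucket sums, corrects the errors that this layer appears to reveal, and repeats. Their main theorem says that if the layers form a good enough expander, then this finds $e$ in time $O(K\log K\cdot\log N)$.

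The difficulty is that errors sharing a bucket may cancel, or may imitate a lone error at another position. Thus the layer is chosen from unreliable information, and some of the corrections are wrong. In this work, we control both effects with one inequality.

\subsection{Related Work}\label{sec:related}

BCH codes have syndrome decoders running in time $\mathrm{poly}(K\log N)$, based on arithmetic in large fields~\cite{DORS08}. On the combinatorial side, Sipser and Spielman~\cite{SS96} decode expander codes by flipping bits when the expander error $\eps$ is below $1/4$. Berinde, Gilbert, Indyk, Karloff, and Strauss~\cite{BGIKS08} combine expanders with bitmasks to recover sparse vectors in sublinear time, using a vote among all buckets. Bennett et al.~\cite{BGGW25} give a recent account of that algorithm over arbitrary rings. Cheraghchi and Indyk~\cite{CI17} use layered expanders and bitmasks for approximate recovery.

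The bound $O(K\log K\cdot\log N)$ is due to~\cite{CR23}, where a factor of $\log N$ is saved by reading the bitmask of only one layer per round. The theorem has recently been used, with the same bound, for set reconciliation~\cite{LXYZ26}. The simplest earlier proof that we know is the one in the revised version of~\cite{CR23}, whose numbering we follow. That paper also contains an independent result on group testing, which we do not discuss.

\subsection{Contributions and Techniques}\label{sec:contributions}

The code and the decoding rule in this paper are those of~\cite{CR23}. Our main contribution is a simpler proof of \cite[Theorem 11]{CR23}, for every layered expander and every field.

For a round that starts with $k$ errors, the original proof has three stages.
\begin{enumerate}
\item A lemma on unique neighbors is used to show that the errors occupy at least $(1-2\eps)k$ buckets of the chosen layer \cite[Lemmas 4 and 8]{CR23}.
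\item The same lemma is applied again, to show that at most $4\eps k$ errors are missed \cite[Lemma 9]{CR23}.
\item A separate count shows that at most $\eps k$ new errors are created \cite[Lemma 9]{CR23}.
\end{enumerate}
This is carried out over $\F_2$, and the changes needed for other fields are then outlined.

We observe that there is no need to show that the chosen layer expands, or to count the two kinds of mistakes separately. The number of errors left can be bounded directly in terms of the quantity that the decoder optimizes. For \emph{every} layer,
\begin{equation*}
\#\{\text{errors left}\}\;\le\;2\bigl(k-\#\{\text{nonzero bucket sums}\}\bigr)\;\le\;4\bigl(k-\#\{\text{occupied buckets}\}\bigr),
\end{equation*}
and it is enough to check this when all errors lie in one bucket. The decoder minimizes the middle term, and the definition of an expander says that the last term is at most $4\eps k$ on average. Hence at most $4\eps k$ errors are left.

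The second inequality is the standard estimate behind expander codes~\cite{SS96}. The first is the step that we add. It uses the classical fact that the extended Hamming code detects two errors, which is also used in~\cite{CR23}.

The same chain gives the randomized and full decoders of~\cite{CR23}. Separately, we show that standard bookkeeping removes the factor $\log K$ for binary codes. Table~\ref{table:comparison} compares the statements.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Expander error & Errors after a round & Time over any field & Time over $\F_2$\\ \hline
\cite{CR23} & $\eps<1/10$ & $5\eps k$ & $O(K\log K\cdot\log N)$ & $O(K\log K\cdot\log N)$\\ \hline
This work & $\eps<1/4$ & $4\eps k$ & $O(K\log K\cdot\log N)$ & $O(K\log N)$\\ \hline
\end{tabular}
\caption{Deterministic syndrome decoding of the same codes. The running times are for a random expander with constant $\eps$, which gives $O(K\log^2N)$ parity checks.}
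\label{table:comparison}
\end{table}

\begin{remark}\label{rem:model}
We work on a word RAM whose words can hold an index. As in~\cite{CR23}, the expander is given by a table with constant-time access. Adding, subtracting, or comparing field elements takes constant time. The syndrome is read one entry at a time, also over $\F_2$.
\end{remark}

\subsection{Organization}

Section~\ref{sec:prelims} defines layered expanders and proves that they exist. Section~\ref{sec:bucket} proves the inequality for one bucket, and Section~\ref{sec:det} deduces the main theorem. The remaining parts of Section~\ref{sec:code} treat variants and are not needed for the main theorem.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Throughout, $\F$ is a field, $2\le K\le N$, and $[N]=\{0,\dots,N-1\}$. Logarithms have base $2$, and $\ell=\lceil\log N\rceil$. The set of nonzero positions of a vector $v$ is $\supp(v)$, and its size is the weight $\|v\|_0$. A vector of weight at most $K$ is called $K$-sparse. We write $\mathbf{1}_u$ for the $u$-th unit vector of $\F^N$.

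\subsection{Layered Expanders}

\begin{defn}[Layered expander]\label{def:expander}
Functions $C_0,\dots,C_{D-1}\colon[N]\to[M]$ form a \emph{layered $(D,K,\eps)$-expander} if every $\cS\subseteq[N]$ with $|\cS|\le K$ satisfies
\begin{equation*}
\frac1D\sum_{s\in[D]}\bigl(|\cS|-|C_s(\cS)|\bigr)\le\eps|\cS|.
\end{equation*}
The sets $C_s^{-1}(q)$, for $q\in[M]$, are the \emph{buckets} of \emph{layer} $s$.
\end{defn}

This is the definition in~\cite{CR23}, applied to the bipartite graph that joins each $u\in[N]$ to the $D$ vertices $(s,C_s(u))$. The following existence statement is standard (see~\cite{CRVW02}), and we include the usual proof.

\begin{lem}\label{lem:exist}
Let $0<\eps<1$, $M=\lceil 6K/\eps\rceil$, and $D=\lceil 3\log N/\eps\rceil$. Independent, uniformly random functions $C_s$ form a layered $(D,K,\eps)$-expander with probability at least $1-1/N$.
\end{lem}
\begin{proof}
Fix $\cS$ of size $1\le k\le K$, and reveal the $kD$ values $C_s(u)$ with $u\in\cS$ one at a time. Given the past, each repeats an earlier value of its layer with probability at most $K/M$. If $\cS$ violates the definition, then there are at least $m=\lceil\eps kD\rceil$ repeats. This has probability at most
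\begin{equation*}
\binom{kD}{m}\Bigl(\frac KM\Bigr)^m\le\Bigl(\frac{3K}{\eps M}\Bigr)^m\le2^{-m}\le N^{-3k}.
\end{equation*}
The sum over all $\cS$ is at most $\sum_{k\ge1}N^{-2k}\le 1/N$.
\end{proof}

\section{Bitmasks and Recovery from One Bucket}\label{sec:bucket}

Let $A$ be the $(1+\ell)\times N$ matrix whose $u$-th column is a $1$ followed by the binary digits of $u$. Over $\F_2$, with $N$ a power of two, this is the parity-check matrix of the extended Hamming code. For $z\in\F^{1+\ell}$, define
\begin{equation*}
\guess(z)=\begin{cases}
a\mathbf{1}_u,&\text{if $z=A(a\mathbf{1}_u)$ for some $a\ne0$ and $u\in[N]$},\\
\mathbf{0},&\text{otherwise.}
\end{cases}
\end{equation*}
In the first case, $a$ is the first entry of $z$, and each other entry is $0$ or $a$ according to the corresponding digit of $u$. So $\guess(z)$ is well defined, and it can be computed in time $O(\log N)$.

\begin{lem}\label{lem:bucket}
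Let $v\in\F^N$ have weight $n\ge1$. Put $b=1$ if the entries of $v$ have a nonzero sum, and $b=0$ otherwise. Then
\begin{equation*}
\|v-\guess(Av)\|_0\;\le\;2(n-b)\;\le\;4(n-1).
\end{equation*}
\end{lem}
\begin{proof}
If $n=1$, all three terms are zero. If $n\ge2$, the second inequality holds because $2n\le4(n-1)$. The first holds for $n\ge3$ because its left side is at most $n+1\le2(n-1)$.

Finally, let $v$ have exactly two nonzero entries $\alpha$ and $\beta$. Their positions differ in some binary digit, so one of them, say $\alpha$, is an entry of $Av$. It equals neither $0$ nor the first entry $\alpha+\beta$. Hence the guess is $\mathbf{0}$, and the left side is $2\le2(n-b)$.
\end{proof}

\section{Code Construction and Decoding}\label{sec:code}

Fix a layered $(D,K,\eps)$-expander with $0<\eps<1/4$. For $v\in\F^N$, let $v^{s,q}$ be the vector that agrees with $v$ on the bucket $C_s^{-1}(q)$ and is zero elsewhere. The code is the kernel of the $0$-$1$ matrix $H$ given by
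\begin{equation*}
Hv=\bigl(Av^{s,q}\bigr)_{s\in[D],\,q\in[M]}.
\end{equation*}
We call $Av^{s,q}$ a \emph{block} of $Hv$. Its first entry is the sum of $v$ over the bucket, and we write $W_sv\in\F^M$ for the vector of these sums in layer $s$. Up to the order of its rows, $H$ is the matrix of~\cite{CR23}, namely the adjacency matrix of the expander stacked on its bitmasked version. It has $DM(1+\ell)$ rows, which is $O(K\log^2N)$ for the expander of Lemma~\ref{lem:exist} with constant $\eps$.

From now on, $x=c+e$, where $Hc=0$ and $e$ is $K$-sparse.

\subsection{Syndrome Decoding}

\subsubsection{The Deterministic Algorithm}\label{sec:det}

Algorithm~\ref{alg:decode} keeps an estimate $y$ of $e$. It uses only entries of $Hx-Hy$, which is the syndrome of the \emph{residual} $e-y$, and it computes these entries when they are needed.

\begin{algorithm}[h]
\caption{Deterministic decoder, following~\cite{CR23}}\label{alg:decode}
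\begin{algorithmic}[1]
\Procedure{Decode}{$Hx$}
\State $y\gets\mathbf{0}$
\For{$R=1+\bigl\lfloor\log K/\log\frac1{4\eps}\bigr\rfloor$ rounds}
    \State Choose $s\in[D]$ that maximizes $\|W_s(x-y)\|_0$\label{line:choose}
    \State $y\gets y+\sum_{q\in[M]}\guess\bigl(A(x-y)^{s,q}\bigr)$\label{line:update}
\EndFor
\State Output $y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{coro}\label{coro:round}
A round that starts with a residual of weight $k\le K$ ends with a residual of weight at most $4\eps k$.
\end{coro}
\begin{proof}
Let $f$ be the residual and $\cS=\supp(f)$. In any layer $s$ we have $f=\sum_qf^{s,q}$. Exactly $|C_s(\cS)|$ of these terms are nonzero, and the others give the guess $\mathbf{0}$. Summing Lemma~\ref{lem:bucket} over the nonzero terms and using the triangle inequality, we get
\begin{equation}\label{eq:chain}
\Bigl\|f-\sum_{q\in[M]}\guess(Af^{s,q})\Bigr\|_0\;\le\;2\bigl(k-\|W_sf\|_0\bigr)\;\le\;4\bigl(k-|C_s(\cS)|\bigr).
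\end{equation}
By Definition~\ref{def:expander}, the last term is at most $4\eps k$ for some layer. The chosen layer minimizes the middle term, and for that layer the first term is the weight of the new residual.
\end{proof}

It only remains to count operations.

\begin{thm}[Main theorem]\label{thm:main}
Over any field, and for any layered $(D,K,\eps)$-expander with $0<\eps<1/4$, Algorithm~\ref{alg:decode} recovers $e$ from $Hx$ in time
\begin{equation*}
O\left(\Bigl(1+\frac{\log K}{\log\frac1{4\eps}}\Bigr)(K+M)(D+\log N)\right).
\end{equation*}
For constant $\eps$, $M=O(K)$, and $D=O(\log N)$, as provided by Lemma~\ref{lem:exist}, this is $O(K\log K\cdot\log N)$.
\end{thm}
\begin{proof}
By Corollary~\ref{coro:round}, the residual has weight at most $(4\eps)^iK$ after $i$ rounds. This is less than $1$ for $i=R$, so the output is $e$.

Since $e$ and $e-y$ are $K$-sparse, we can store $y$ as a list of at most $2K$ entries. For Line~\ref{line:choose}, copy the $DM$ bucket sums from $Hx$ and subtract each entry of $y$ from its $D$ buckets, in time $O((K+M)D)$. For Line~\ref{line:update}, copy the $M$ blocks of the chosen layer, subtract the contribution of each entry of $y$ from its block, and form the guesses, in time $O((K+M)\log N)$. At most $K$ guesses are nonzero, and sorting merges them into $y$ in time $O(K\log K)$.
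\end{proof}

This contains \cite[Theorem 11]{CR23}, which assumes $\eps<1/10$ and has $5\eps$ in place of $4\eps$. (The additive $1$ appears in the count of rounds there, but is left out of the stated running time.)

\begin{remark}
The pseudocode of~\cite{CR23} differs from Algorithm~\ref{alg:decode} in two details, and the proof covers both. First, it stops once all bucket sums vanish, after which every guess would be zero anyway. Second, if several buckets name the same position, it keeps one guess instead of adding them. The new residual is then still supported on the union of the sets $\supp(f^{s,q}-\guess(Af^{s,q}))$, so~\eqref{eq:chain} holds as before.
\end{remark}

\subsubsection{The Randomized Algorithm}\label{sec:rand}

As in \cite[Theorem 15]{CR23}, sampling the layers removes the dependence on $D$. Fix $\eta\in(0,1)$ and $\delta>0$ with $\eps'=(1+\delta)\eps<1/4$, and put
\begin{equation*}
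R'=1+\left\lfloor\frac{\log K}{\log\frac1{4\eps'}}\right\rfloor,\qquad r=\left\lceil\frac{\log(R'/\eta)}{\log(1+\delta)}\right\rceil.
\end{equation*}
The randomized decoder runs for $R'$ rounds. In Line~\ref{line:choose} it maximizes over $r$ fresh, independent, uniformly random layers, and it aborts if $\|y\|_0$ ever exceeds $2K$.

\begin{thm}\label{thm:rand}
The randomized decoder recovers $e$ from $Hx$ with probability at least $1-\eta$, in time $O(R'(K+M)(r+\log N))$.
\end{thm}
\begin{proof}
Consider a round with residual weight $1\le k\le K$. By Markov's inequality, the last term of~\eqref{eq:chain} exceeds $4\eps'k$ for at most a $1/(1+\delta)$ fraction of the layers. So the new weight is at most $4\eps'k$, except with probability $(1+\delta)^{-r}\le\eta/R'$. A zero residual stays zero, and a union bound over the rounds gives correctness. The abort rule keeps $y$ and the residual $O(K)$-sparse, so the operation count of Theorem~\ref{thm:main} applies with $r$ in place of $D$.
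\end{proof}

\subsubsection{A Faster Implementation for Binary Codes}\label{sec:binary}

Over $\F_2$, we can update the residual syndrome after each flip, as in~\cite{SS96}, instead of recomputing it. To make this cheap, we store an exclusive-or of positions in one word per bucket, as in invertible Bloom lookup tables and related sketches~\cite{GM11,HPW23}.

\begin{thm}\label{thm:binary}
For $\F=\F_2$ and constant $\eps<1/4$, Algorithm~\ref{alg:decode} can be implemented in time $O((K+M)(D+\log N))$. For the expander of Lemma~\ref{lem:exist}, this is $O(K\log N)$.
\end{thm}
\begin{proof}
Maintain the vectors $W_s(x-y)$ and their weights. For each bucket, also maintain the exclusive-or $p_{s,q}$ of the positions in $\supp(y^{s,q})$. Initialization takes time $O(DM)$, and flipping one coordinate of $y$ takes time $O(D)$.

In a round with residual weight $k$, choose $s$ from the stored weights and scan its $M$ bucket sums. At most $k$ of them are nonzero. For each of these, read the last $\ell$ bits of $Ax^{s,q}$ into a word, and let $u$ be its exclusive-or with $p_{s,q}$. The guess of this bucket is $\mathbf{1}_u$ if $u<N$, and $\mathbf{0}$ otherwise. After forming all guesses, perform the flips and append their positions to a list. The round takes time $O(D+M+k(D+\log N))$.

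By Corollary~\ref{coro:round}, the values of $k$ sum to at most $K/(1-4\eps)=O(K)$. Since $R=O(\log K)$, we also have $R(D+M)=O(KD+M\log N)$. At the end, sort the list of $O(K)$ flips and cancel equal pairs to obtain $y$.
\end{proof}

A deterministic decoder must distinguish at least $\binom NK$ error patterns, so it reads at least $K\log(N/K)$ syndrome bits in the worst case. In the model of Remark~\ref{rem:model}, the bound $O(K\log N)$ is therefore optimal whenever $K\le N^{1-\gamma}$ for a constant $\gamma>0$.

\subsection{Full Decoding}\label{sec:full}

Finally, suppose that the decoder is given $x$ in place of $Hx$, as in \cite[Theorems 17 and 18]{CR23}.

\begin{thm}\label{thm:full}
On input $x$, Theorems~\ref{thm:main}, \ref{thm:rand}, and~\ref{thm:binary} hold with the factor $K+M$ replaced by $N+M$. For the expander of Lemma~\ref{lem:exist} with constant $\eps<1/4$, deterministic full decoding thus takes time $O(\log K\cdot N\log N)$ over any field, and $O(N\log N)$ over $\F_2$.
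\end{thm}
\begin{proof}
One pass over $x$ gives the bucket sums of a layer in time $O(N+M)$, or all of its blocks in time $O((N+M)\log N)$. In Theorems~\ref{thm:main} and~\ref{thm:rand}, use such a pass instead of copying from $Hx$. In Theorem~\ref{thm:binary}, first compute all of $Hx$ in time $O((N+M)D)$, storing each block as one bit and one word.
\end{proof}

\end{document}
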